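# Spectral Bands and Network Communities: A Cheeger Inequality for the Whole Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheeger's inequality estimates the conductance $\phi$ of a network from the second Laplacian eigenvalue $\lambda_2$, and it can lose a factor of order $\sqrt{\lambda_n/\lambda_2}$. We show that this loss is incurred only on the occupied parts of the spectrum. Take any generalized Laplacian in the sense of Ghosh, Lerman, Teng and Yan, with arbitrary positive vertex delays. If all but $k$ of its nonzero eigenvalues lie in $p$ bands $[a_j,b_j]$, then
$$\phi\le C^{p+1}(k+1)\,\lambda_2\prod_{j=1}^p\sqrt{b_j/a_j}$$
for an absolute constant $C$. Neither the number of eigenvalues inside the bands nor the distance between bands enters the bound. With one band we recover, up to a constant, both the generalized Cheeger inequality and the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan. With more bands the bound can be polynomially stronger than both. One approximate eigenvector and $O(\log n)$ minimum cuts find a community of this quality. Weighted paths show that our inequality is tight up to a constant factor for each fixed $p$, and that exponential dependence on $p$ is necessary.

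## 1 Introduction

A community is a set of vertices that a dynamic process is slow to leave. Ghosh, Lerman, Teng and Yan (2014) made this precise for processes with reweighted edges and vertex delays. Each such process has a generalized Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and a generalized conductance $\phi$. Their main theorem states that, when every delay is at least 1,
$$\lambda_2/2\le\phi\le\sqrt{2\lambda_2}.\tag{1}$$

The two sides of (1) are far apart when $\lambda_2$ is small. Kwok, Lau, Lee, Oveis Gharan and Trevisan (2013) narrowed the difference by proving, for every $k\ge2$,
$$\phi=O\big(k\,\lambda_2/\sqrt{\lambda_k}\big).\tag{2}$$
This helps when there are few slow modes. A network with many communities, or with a hierarchy of them, can have a great many slow modes grouped around a few time scales. For such a network (2) may say no more than (1).

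This paper bounds $\phi$ using the shape of the entire spectrum. Our contributions are as follows.

**A Cheeger inequality for spectral bands:** We cover the spectrum by bands, allowing some eigenvalues to stay outside. A band $[a,b]$ multiplies the loss by $O(\sqrt{b/a})$, an uncovered eigenvalue contributes additively, and an empty stretch of any length costs a constant factor (Theorem 1). In the setting of (1), one consequence is
$$\phi=O\Big(\sqrt{\lambda_2\cdot\lambda_k/\lambda_{k+1}}\Big)\qquad\text{for every }2\le k<n,$$
with a constant independent of $k$. So a large gap anywhere in the spectrum improves (1). To our knowledge even this case is new. The gains from several gaps multiply (Section 4.2).

**Arbitrary delays:** We need no lower bound on the delays. In particular, if $q$ vertices violate the hypothesis of (1), however badly, then $\phi=O(\sqrt{\lambda_2}+q\lambda_2)$ (Section 4.2).

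**An algorithm:** Flow improvement of a suitable sweep set attains the bound without knowing the bands (Theorem 2). It gives a constant-factor approximation of $\phi$ whenever the nonzero spectrum lies in boundedly many bands of bounded ratio.

**Matching examples:** The inequality is tight up to $2^{O(p)}$ for every choice of $p$ band ratios and of the numbers of uncovered eigenvalues (Theorem 3). Given an upper bound on the number of eigenvalues in each octave, we determine the worst ratio $\phi/\lambda_2$ up to a constant factor in its logarithm (Theorem 4).

Our constant $C$ is large and we have not tried to optimize it. The improvement is in the order of growth.

## 2 Background and Related Work

### 2.1 Generalized Laplacian and Conductance

Let $W=(w_{xy})$ be a symmetric nonnegative interaction matrix on a vertex set $V$ of size $n\ge2$, and assume that its graph is connected. Let $D$ and $T$ be the diagonal matrices of the degrees $d_x=\sum_yw_{xy}$ and of the delays $\tau_x>0$. We use the consensus form of the generalized Laplacian,
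$$\mathcal L=(TD)^{-1}(D-W),$$
which is similar to the symmetric and random walk forms. It is *properly scaled* if all $\tau_x\ge1$, and then $\lambda_n\le2$. Multiplying all delays by a common factor divides the eigenvalues and the conductance by that factor.

| Term | Description |
|---|---|
| $c_x=d_x\tau_x$ | generalized centrality of $x$ |
| $\mathrm{vol}(B)=\sum_{x\in B}c_x$ | generalized volume |
| $\mathrm{cut}(B)=\sum_{x\in B,\,y\notin B}w_{xy}$ | weight leaving $B$ |
| $h(B)=\mathrm{cut}(B)/\min(\mathrm{vol}(B),\mathrm{vol}(\bar B))$ | generalized conductance of $B$ |
| $\phi=\min_{\emptyset\ne B\subsetneq V}h(B)$ | generalized conductance of the network |
| $\langle f,g\rangle=\sum_xc_xf(x)g(x)$ | inner product |
| $\mathcal E(f,g)=\langle f,\mathcal Lg\rangle$ | energy form, with $\mathcal E(f)=\mathcal E(f,f)$ |

The norms $\|f\|$ and $\|f\|_1$ are the $\ell^2$ and $\ell^1$ norms with weights $c_x$. The operator $\mathcal L$ is self-adjoint, with orthonormal eigenvectors $e_1,\dots,e_n$, and
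$$\mathcal E(f,g)=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))(g(x)-g(y)).$$
A nonconstant $f$ has Rayleigh quotient $\mathcal R(f)=\mathcal E(f)/\min_{t\in\mathbb R}\|f-t\|^2\ge\lambda_2$. Eigenvalues are counted with multiplicity. We write $\mathrm{clip}(t)=\min(1,\max(0,t))$.

### 2.2 Cheeger Inequalities

Inequality (1) descends from Cheeger (1970), Alon and Milman (1985) and Lawler and Sokal (1988). Mihail (1989) gave a version for arbitrary test vectors. A properly scaled $\mathcal L$ is the normalized Laplacian of a graph with added loops, so (2) applies to it.

The closest earlier result is (2). Its proof cuts a function into horizontal layers and places a bump function in each layer. We borrow this device. Kwok, Lau and Lee (2015) proved related bounds in terms of vertex expansion and $k$-way expansion, which are not spectral quantities. Bauer, Keller and Wojciechowski (2015) treated unbounded jump rates by changing the definition of the boundary, whereas we keep $\phi$ unchanged.

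Higher-order Cheeger inequalities find $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$ (Lee, Oveis Gharan and Trevisan, 2014). Li (2026) improved this to the optimal $O(\sqrt{\lambda_k\log k})$. These results concern a different quantity, and for $k=2$ they give the order in (1).

### 2.3 Flows and Phase Fields

Andersen and Lang (2008) introduced the flow improvement step that we use, together with the quotient (3) below. Orecchia and Zhu (2014) used flow improvement to obtain a constant approximation for an internally well-connected cluster. Arora, Ge and Sinop (2013) combined it with an enumeration of an eigenspace, at a cost exponential in the dimension. Gunluk and Oliveira (2026) showed that sweeps alone can lose a factor $\Omega(n)$, even when every vector of an eigenbasis is swept.

Approximating cuts by an energy with potential wells goes back to Modica and Mortola (1977). Bertozzi and Flenner (2012) used it on graphs. The new step here is an estimate of how such an energy grows with the depth of the wells, in terms of the eigenvalues near that depth.

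## 3 Pinned Energy Framework

We will round a function gradually, by penalizing its distance to the integers with a strength $s$ that tends to infinity. The vertices that resist rounding will produce test functions with spectral mass near $s$. When few eigenvalues are near $s$, increasing $s$ is therefore cheap.

### 3.1 Seed Sets

Fix a nonconstant $f$ and put $\mathcal R=\mathcal R(f)$. We first extract one scale from $f$ by dyadic truncation, in the manner of Maz'ya (1985).

**Lemma 1.** *There are a threshold set $S$ of $f$, of volume $v>0$, and a function $\psi:V\to[0,1]$ equal to 1 on $S$, such that*
$$\mathrm{vol}(\mathrm{supp}\,\psi)\le\min\{8v,\ \mathrm{vol}(V)/2\},\qquad\mathcal E(\psi)\le24\mathcal Rv.$$

*Proof.* Subtract a median from $f$, so that its positive and negative parts each have support of volume at most $\mathrm{vol}(V)/2$. Their energies sum to at most $\mathcal E(f)$. Hence one of them, $g\ne0$, satisfies $\mathcal E(g)\le\mathcal R\|g\|^2$.

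For $t\in\mathbb Z$ let $S_t=\{g\ge2^t\}$, $v_t=\mathrm{vol}(S_t)$ and $\psi_t=\mathrm{clip}(2^{1-t}g-1)$. Then $\psi_t$ equals 1 on $S_t$ and is supported in $S_{t-1}$. The functions $2^{t-1}\psi_t$ are truncations of $g$ to non-overlapping intervals, so
$$\sum_t4^t\mathcal E(\psi_t)\le4\mathcal E(g)\le4\mathcal R\|g\|^2.$$
Summing a geometric series at each vertex shows that $\Sigma=\sum_t4^tv_t$ is finite and at least $\|g\|^2/3$.

Call $t$ good if $0<v_{t-1}\le8v_t$. The other indices contribute at most $\frac18\sum_t4^tv_{t-1}=\Sigma/2$ to $\Sigma$. Thus $\sum_{t\text{ good}}4^tv_t\ge\|g\|^2/6$, and some good $t$ has $\mathcal E(\psi_t)\le24\mathcal Rv_t$. Take $S=S_t$ and $\psi=\psi_t$. ∎

Fix such $S$, $v$ and $\psi$, and define
$$\sigma=1_S-\frac{v}{\mathrm{vol}(\bar S)}1_{\bar S},\qquad Q=\min\left\{\frac{\mathrm{cut}(B)}{\langle\sigma,1_B\rangle}:\ \langle\sigma,1_B\rangle>0\right\}.\tag{3}$$
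We have $|\sigma|\le1$ and $\langle\sigma,1\rangle=0$, so $|\langle\sigma,1_B\rangle|\le\min(\mathrm{vol}(B),\mathrm{vol}(\bar B))$. Each ratio in (3) is therefore at least $h(B)$, and $\phi\le Q$. Moreover $\langle\sigma,\psi\rangle\ge v/2$, because the support of $\psi$ contains at most half of the volume of $\bar S$.

### 3.2 Pinned Energy and Its Layers

Let $\delta(t)$ be the distance from $t$ to $\mathbb Z$. For $s,\theta>0$ define
$$\mathcal F_s(u)=\mathcal E(u)+s\|\delta(u)\|_1,\qquad H(s,\theta)=\max_{u\in\mathbb R^V}\Big\{\langle\sigma,u\rangle-\frac{\mathcal F_s(u)}{\theta}\Big\}.$$
The expression in braces is unchanged when an integer constant is added to $u$, so we may keep the value at one vertex in $[0,1]$. The expression vanishes at $u=0$. Wherever it is nonnegative,
$$\mathcal E(u)\le\theta\langle\sigma,u\rangle\le\theta\|\sigma\|\sqrt{\mathcal E(u)/\lambda_2}.$$
So the maximum is attained, and for bounded $\theta$ it may be taken over one compact set, independent of $s$. Also $H$ is nondecreasing in $\theta$.

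For the rest of this subsection, assume $\theta\le s/2$ and let $u$ be a maximizer. For $\ell\in\mathbb Z$ define the layer $U_\ell=\{\ell<u<\ell+1\}$ and put
$$u_\ell=\mathrm{clip}(u-\ell),\qquad K_\ell=\mathcal E(u,u_\ell),\qquad P_\ell=s\|\delta(u)1_{U_\ell}\|_1,\qquad F_\ell=K_\ell+P_\ell.$$
Along each edge, the increments of the $u_\ell$ have a common sign and sum to the increment of $u$. Hence
$$K_\ell\ge\mathcal E(u_\ell),\qquad\sum_\ell F_\ell=\mathcal F_s(u).$$

Put $\xi=(\theta\sigma-2\mathcal Lu)/s$. Comparing $u$ with $u+z$ gives, for every $z\in\mathbb R^V$,
$$0\le\frac{\mathcal E(z)}s-\langle\xi,z\rangle+\|\delta(u+z)\|_1-\|\delta(u)\|_1.\tag{4}$$
Take $z=\pm\epsilon1_{\{x\}}$ and let $\epsilon\downarrow0$. This shows that $\xi(x)$ is at least the left derivative and at most the right derivative of $\delta$ at $u(x)$. In particular, no value of $u$ lies in $\frac12+\mathbb Z$. Let $U^+$ and $U^-$ be the sets where the fractional part of $u$ lies in $(0,\frac12)$ and in $(\frac12,1)$, respectively. Then
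$$|\xi|\le1\text{ on }V,\qquad\xi=1\text{ on }U^+,\qquad\xi=-1\text{ on }U^-.\tag{5}$$

**Lemma 2.** *Every layer satisfies $F_\ell\le\theta v$ and $s\,\mathrm{vol}(U_\ell)\le8F_\ell$.*

*Proof.* The function $u-u_\ell$ is integral on $U_\ell$ and has the same fractional part as $u$ elsewhere. Therefore
$$\mathcal F_s(u-u_\ell)=\mathcal F_s(u)-2K_\ell+\mathcal E(u_\ell)-P_\ell\le\mathcal F_s(u)-F_\ell.$$
Since $u$ is a maximizer, $F_\ell\le\theta\langle\sigma,u_\ell\rangle\le\theta v$.

For the second claim, (5) and $\theta\le s/2$ give $\mathcal Lu\le-s/4$ on $U^+$ and $\mathcal Lu\ge s/4$ on $U^-$. If $B$ is $\{u>t\}$ or $\{u\ge t\}$, then
$$\langle\mathcal Lu,1_B\rangle=\sum_{x\in B,\,y\notin B}w_{xy}(u(x)-u(y))\ge0.$$
Let $J(t)=\langle\mathcal Lu,1_{\{u>t\}}\rangle$. Comparing $\{u>t\}$ with $\{u>\ell\}$ in the first case below, and with $\{u\ge\ell+1\}$ in the second, we get
$$J(t)\ge\begin{cases}\frac s4\mathrm{vol}\{\ell<u\le t\},&\ell<t<\ell+\frac12,\\[2pt]\frac s4\mathrm{vol}\{t<u<\ell+1\},&\ell+\frac12<t<\ell+1.\end{cases}$$
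Integration gives
$$K_\ell=\int_\ell^{\ell+1}J(t)\,dt\ge\frac s4\sum_{x\in U_\ell}c_x\Big(\frac12-\delta(u(x))\Big)=\frac s8\mathrm{vol}(U_\ell)-\frac{P_\ell}4.\qquad∎$$

Next we show that the unrounded vertices cannot trap the process for much longer than time $1/s$. Let
$$Y=s(sI+\mathcal L)^{-1}=\int_0^\infty se^{-st}e^{-t\mathcal L}\,dt.$$
This operator is self-adjoint, has nonnegative entries, satisfies $Y1=1$, and has spectrum in $(0,1]$. With the symmetric weights $\tilde w_{xy}=c_xY_{xy}$, which satisfy $\sum_y\tilde w_{xy}=c_x$, put
$$\tilde{\mathcal E}(g)=\langle g,(I-Y)g\rangle=\sum_{\{x,y\}}\tilde w_{xy}(g(x)-g(y))^2.$$
Finally let $U^0=\{\delta(u)>3/8\}$.

**Lemma 3.** *If $g\ge0$ is supported in one of the sets $U^+$, $U^-$, $U^0$, then $\tilde{\mathcal E}(g)\ge\|g\|^2/50$.*

*Proof.* Let $B$ be a subset of one of the three sets. Put $z=Y1_B$ and $\eta=\tilde{\mathcal E}(1_B)$. Since $0\le z\le1$ and $\langle z,1\rangle=\mathrm{vol}(B)$, we have $\|z-1_B\|_1=2\eta$. Since $\mathcal LY=s(I-Y)$, we have
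$$\mathcal E(z)/s=\langle1_B,Y(I-Y)1_B\rangle\le\eta.$$
We claim that $\mathrm{vol}(B)\le5\eta$.

Suppose $B\subseteq U^+$. By (5), $\langle\xi,z\rangle\ge\mathrm{vol}(B)-2\eta$. As $\delta$ is 1-periodic and 1-Lipschitz,
$$\|\delta(u+z)\|_1\le\|\delta(u+1_B)\|_1+2\eta=\|\delta(u)\|_1+2\eta.$$
So (4) gives $0\le5\eta-\mathrm{vol}(B)$. If $B\subseteq U^-$, the same argument applies to $-z$.

Suppose $B\subseteq U^0$. Average (4) over the perturbations $z/2$ and $-z/2$, which cancels the term in $\xi$. Using $\delta(t\pm\frac12)=\frac12-\delta(t)$, we obtain
$$0\le\frac\eta4+\eta+\sum_{x\in B}c_x\Big(\frac12-2\delta(u(x))\Big)\le\frac{5\eta-\mathrm{vol}(B)}4.$$
This proves the claim.

Apply the claim to the sets $\{g^2>t\}$ and integrate over $t>0$. By Cauchy–Schwarz, as in the classical Cheeger argument,
$$\frac{\|g\|^2}5\le\sum_{\{x,y\}}\tilde w_{xy}\,|g(x)^2-g(y)^2|\le\sqrt{2\tilde{\mathcal E}(g)}\,\|g\|.\qquad∎$$

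We can now charge the penalty to the eigenvalues near $s$. Define
$$\Gamma=12000,\qquad\omega(t)=\frac t{(1+t)^{3/2}}.$$
We will use two properties of $\omega$:
$$\omega(t)\le\min(t,\,t^{-1/2}),\qquad\int_0^\infty\omega(\lambda/s)\,\frac{ds}s=2\quad\text{for every }\lambda>0.\tag{6}$$

**Lemma 4.** *For every $\mathcal I\subseteq\{2,\dots,n\}$,*
$$s\|\delta(u)\|_1\le\Gamma\,\theta v\sum_{i\in\mathcal I}\omega(\lambda_i/s)+\Gamma\,\mathcal F_s(u)\max_{i\notin\mathcal I}\omega(\lambda_i/s).$$

*Proof.* Consider the three tent functions
$$\big(\tfrac14-|t-\tfrac14|\big)_+,\qquad\big(\tfrac14-|t-\tfrac34|\big)_+,\qquad\big(\tfrac18-|t-\tfrac12|\big)_+.$$
They are 1-Lipschitz and vanish at 0 and 1. Their sum is at least $\delta(t)/4$ on $[0,1]$. Composed with $u_\ell$, they are supported in the intersections of $U_\ell$ with $U^+$, $U^-$ and $U^0$, respectively.

For each layer with $P_\ell>0$, choose one of these compositions, $g_\ell$, with $\|g_\ell\|_1\ge P_\ell/(12s)$. Then $\mathcal E(g_\ell)\le\mathcal E(u_\ell)\le F_\ell$. By Cauchy–Schwarz and Lemma 2,
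$$\|g_\ell\|^2\ge\frac{\|g_\ell\|_1^2}{\mathrm{vol}(U_\ell)}\ge\frac{P_\ell^2}{1152\,sF_\ell}.$$

Put $\alpha_{\ell i}=\langle g_\ell,e_i\rangle^2/\|g_\ell\|^2$ and $t_i=\lambda_i/s$, so that $\sum_i\alpha_{\ell i}=1$. The last two estimates and Lemma 3 give
$$\sum_i\alpha_{\ell i}t_i\le1152\,\frac{F_\ell^2}{P_\ell^2},\qquad\sum_i\alpha_{\ell i}\frac{t_i}{1+t_i}\ge\frac1{50}.$$
Since $t/(1+t)=\omega(t)^{2/3}t^{1/3}$, Hölder's inequality yields
$$50^{-3}\le\Big(\sum_i\alpha_{\ell i}\omega(t_i)\Big)^2\sum_i\alpha_{\ell i}t_i.$$
As $50^3\cdot1152=\Gamma^2$, it follows that
$$P_\ell\le\Gamma F_\ell\sum_i\alpha_{\ell i}\,\omega(t_i).$$

Now sum over $\ell$. The $g_\ell$ have disjoint supports, so Bessel's inequality gives $\sum_\ell\alpha_{\ell i}\le1$ for each $i$. For the terms with $i\in\mathcal I$, use this together with $F_\ell\le\theta v$. For the other terms, use $\sum_i\alpha_{\ell i}=1$ and $\sum_\ell F_\ell=\mathcal F_s(u)$. ∎

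### 3.3 Crossing Bands and Gaps

There are two ways to increase $s$. The first is a rescaling, and it works regardless of the spectrum.

**Lemma 5.** *If $\theta\le s/2$ and $\kappa$ is a positive integer, then $H(\kappa^2s,5\kappa\theta)\ge\kappa H(s,\theta)$.*

*Proof.* Let $u$ be a maximizer at $(s,\theta)$. The function $\kappa u$ is integral wherever $u$ is, so Lemma 2 gives
$$\|\delta(\kappa u)\|_1\le\tfrac12\sum_\ell\mathrm{vol}(U_\ell)\le4\mathcal F_s(u)/s.$$
Hence $\mathcal F_{\kappa^2s}(\kappa u)\le5\kappa^2\mathcal F_s(u)$. Use $\kappa u$ as a test function. ∎

The second crosses a sparsely occupied interval, at a cost that does not depend on its length.

**Lemma 6.** *Let $0\le b<a\le\infty$, and suppose that the open interval $(b,a)$ contains $k$ eigenvalues. Let $0<s\le s'<\infty$ satisfy $s\ge4\Gamma b$ and $s'\le a/(64\Gamma^2)$. If $\theta\le s/2$, then*
$$H(s',2\theta)\ge H(s,\theta)-2\Gamma kv.$$

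*Proof.* Let $\mathcal I$ index the eigenvalues in $(b,a)$. For $t\in[s,s']$ put
$$\beta(t)=\Gamma\big(b/t+\sqrt{t/a}\big),\qquad\vartheta(t)=\theta\exp\int_s^t\beta(r)\,\frac{dr}r.$$
By (6), $\Gamma\omega(\lambda_i/t)\le\beta(t)$ for every $i\notin\mathcal I$. We have $\beta\le\frac14+\frac18<1$, so $\vartheta(t)/t$ is decreasing and $\vartheta(t)\le t/2$. Also
$$\int_s^{s'}\beta(r)\,\frac{dr}r\le\frac{\Gamma b}s+2\Gamma\sqrt{s'/a}\le\frac12,$$
so $\vartheta(s')\le2\theta$.

The function $G(t)=H(t,\vartheta(t))$ is the maximum, over a fixed compact set of $u$, of the smooth functions $t\mapsto\langle\sigma,u\rangle-\mathcal F_t(u)/\vartheta(t)$. Their derivatives are uniformly bounded, so $G$ is Lipschitz. Let $t$ be an interior point where $G$ is differentiable, and let $u$ be a maximizer there. The function belonging to $u$ touches $G$ from below at $t$, so the two have the same derivative. By Lemma 4,
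$$tG'(t)=\frac{\beta(t)\mathcal F_t(u)-t\|\delta(u)\|_1}{\vartheta(t)}\ge-\Gamma v\sum_{i\in\mathcal I}\omega(\lambda_i/t).$$
Integrating against $dt/t$ and using (6) gives $G(s')\ge G(s)-2\Gamma kv$. Finally, $H(s',2\theta)\ge G(s')$. ∎

## 4 Community Quality and the Spectrum

### 4.1 Band Cheeger Inequality

A *system of bands* consists of $p\ge0$ intervals $[a_j,b_j]$ with
$$0<a_1\le b_1\le a_2\le\dots\le a_p\le b_p<\infty.$$
Put $b_0=0$ and $a_{p+1}=\infty$. For $0\le j\le p$, *gap $j$* is the open interval $(b_j,a_{j+1})$, and $k_j$ is the number of eigenvalues in it. Define
$$m_0=1+k_0,\qquad m_j=m_{j-1}\sqrt{b_j/a_j}+k_j\quad(1\le j\le p).\tag{7}$$
In particular $m_p\le(1+\sum_jk_j)\prod_j\sqrt{b_j/a_j}$, which gives the form stated in the abstract.

**Theorem 1 (Band Cheeger Inequality).** *Let $C=10^9$. For every generalized Laplacian with positive delays on a connected graph, and every system of bands,*
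$$\frac{\lambda_2}2\le\phi\le C^{p+1}m_p\,\lambda_2.$$
*More generally, for every nonconstant $f$, the quotient (3) built from $f$ satisfies $Q\le C^{p+1}m_p\mathcal R(f)$.*

*Proof.* The lower bound follows from $\lambda_2\le\mathcal R(1_B)\le2h(B)$. Since $\phi\le Q$ and $\mathcal R(e_2)=\lambda_2$, it remains to prove the last statement.

We construct positive numbers $s_j,\theta_j$ for $0\le j\le p$ such that
$$s_j\ge4\Gamma b_j,\qquad\theta_j\le\frac{s_j}4,\qquad H(s_j,\theta_j)\ge4\Gamma m_jv,\qquad2\theta_j\le C^{j+1}m_j\mathcal R.\tag{8}$$

*The start.* Let $t=16\Gamma m_0$, $s_0=6t^2\mathcal R$ and $\theta_0=192t\mathcal R$. By Lemma 1,
$$\mathcal F_{s_0}(t\psi)\le24t^2\mathcal Rv+4s_0v=48t^2\mathcal Rv.$$
Hence $H(s_0,\theta_0)\ge tv/2-tv/4=4\Gamma m_0v$. The other conditions in (8) hold because $b_0=0$, $t\ge128$ and $6144\Gamma\le C$.

*The step.* Suppose (8) holds for some $j<p$, and let $s'=\max\{s_j,\ a_{j+1}/(64\Gamma^2)\}$. Then
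$$H(s',2\theta_j)\ge2\Gamma m_jv.$$
If $s'=s_j$, this follows from monotonicity in $\theta$. Otherwise it follows from Lemma 6 applied to gap $j$, because $k_j\le m_j$. Now put
$$\kappa=\big\lceil16\,\Gamma^{3/2}m_{j+1}/m_j\big\rceil,\qquad s_{j+1}=\kappa^2s',\qquad\theta_{j+1}=10\kappa\theta_j.$$
We check the four conditions in order.

- By (7), $\kappa^2\ge256\Gamma^3b_{j+1}/a_{j+1}$. So $s_{j+1}\ge4\Gamma b_{j+1}$.
- Since $\kappa\ge10$ and $\theta_j\le s'/4$, we have $\theta_{j+1}\le s_{j+1}/4$.
- Since $2\theta_j\le s'/2$, Lemma 5 gives $H(s_{j+1},\theta_{j+1})\ge2\kappa\Gamma m_jv\ge4\Gamma m_{j+1}v$.
- We have $10\kappa\le170\,\Gamma^{3/2}m_{j+1}/m_j\le Cm_{j+1}/m_j$, which gives the bound on $\theta_{j+1}$.

*The end.* Lemma 6, applied to the last gap $(b_p,\infty)$, shows that $H(s,2\theta_p)\ge2\Gamma m_pv$ for all $s\ge s_p$. Let $s\to\infty$. The maximizers stay in a compact set and $s\|\delta(u)\|_1$ stays bounded. So a subsequence converges to an integer-valued function $z$ with $\mathcal E(z)<2\theta_p\langle\sigma,z\rangle$.

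Let $B_\ell=\{z>\ell\}$ for the integers $\ell$ with $\min z\le\ell<\max z$. Because $z$ is integral,
$$\sum_\ell\mathrm{cut}(B_\ell)=\sum_{\{x,y\}}w_{xy}|z(x)-z(y)|\le\mathcal E(z)<2\theta_p\sum_\ell\langle\sigma,1_{B_\ell}\rangle.$$
Some $\ell$ therefore has $\mathrm{cut}(B_\ell)<2\theta_p\langle\sigma,1_{B_\ell}\rangle$. Thus $Q<2\theta_p\le C^{p+1}m_p\mathcal R$. ∎

### 4.2 Special Cases

**One band.** For $2\le k\le n$, the band $[\lambda_k,\lambda_n]$ gives
$$\phi\le C^2(k-1)\,\lambda_2\sqrt{\lambda_n/\lambda_k}.$$
For a properly scaled operator this is (2). The case $k=2$ is the upper bound in (1), up to the constant.

**Two bands.** For $2\le k<l\le n$, the bands $[\lambda_2,\lambda_k]$ and $[\lambda_l,\lambda_n]$ give
$$\phi\le C^3\Big(\sqrt{\lambda_2\lambda_k}+(l-k-1)\lambda_2\Big)\sqrt{\lambda_n/\lambda_l}.\tag{9}$$
The choice $l=k+1$ gives the inequality announced in the introduction.

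For a comparison with (2), take the Cartesian product of two cliques of size $N$, with unit delays. Give the edges weight $N^{-2}$ in one factor and $1-N^{-2}$ in the other. Then $\lambda_2=\dots=\lambda_N=\Theta(N^{-2})$, and all later eigenvalues are $\Theta(1)$. Both (1) and the best choice of $k$ in (2) give only $\phi=O(\sqrt{\lambda_2})$. Inequality (9) gives $\phi=O(\lambda_2)$, and it does so for every network whose eigenvalues agree with these up to constant factors.

**All gaps at once.** Split the nonzero spectrum at each $i$ with $\sqrt{\lambda_{i+1}/\lambda_i}>C$, and let the pieces span the bands. This gives
$$\phi\le C^2\lambda_2\prod_{i=2}^{n-1}\min\Big\{C,\ \sqrt{\lambda_{i+1}/\lambda_i}\Big\}.$$
Without the minimum, the product would telescope to Cheeger's loss $\sqrt{\lambda_n/\lambda_2}$. So each factor of that loss can be capped at a constant.

**Few distinct eigenvalues.** If there are $r$ distinct nonzero eigenvalues, then one-point bands give $\phi\le C^{r+1}\lambda_2$.

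**Fast vertices and hubs.** Suppose that $\tau_x\ge\tau$ outside a set of $q\le n-2$ vertices. Functions vanishing on that set satisfy $\mathcal E(g)\le(2/\tau)\|g\|^2$, so $\lambda_{n-q}\le2/\tau$. The band $[\lambda_2,\lambda_{n-q}]$ gives
$$\phi\le C^2\Big(\sqrt{2\lambda_2/\tau}+q\lambda_2\Big).$$
For the unnormalized Laplacian, where $\tau_x=1/d_x$, this replaces the maximum degree in Cheeger's inequality by the $(q+1)$-st largest degree, at an additive cost of order $q\lambda_2$.

### 4.3 Spectral Partitioning with Flow Improvement

The nonconvex problem defining $H$ is needed only for the analysis. The quotient $Q$ itself can be approximated by minimum cuts, following Andersen and Lang (2008).

**Algorithm 1 (Seeded Flow Clustering).**

*Input:* $W$, $T$, and a nonconstant $f$ with $\mathcal R(f)\le2\lambda_2$. *Output:* a partition $(B,\bar B)$.

- Find the set $S$ of Lemma 1 and form $\sigma$.
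- For $\theta=2^i\mathcal R(f)/4$ with $i=0,1,2,\dots$, find a set $B$ minimizing $\mathrm{cut}(B)-\theta\langle\sigma,1_B\rangle$.
- Return $B$ the first time the minimum is negative.

Lemma 1 has only $O(n)$ distinct candidates $(S_t,\psi_t)$, so the first step takes polynomial time. For the second step, join a source to each $x\in S$ and join each $x\notin S$ to a sink, with capacities $\theta c_x|\sigma(x)|$. The cut with $B$ on the source side then has capacity $\theta v+\mathrm{cut}(B)-\theta\langle\sigma,1_B\rangle$.

**Theorem 2.** *Algorithm 1 computes $O(\log n)$ minimum cuts. For every system of bands, its output satisfies*
$$h(B)\le4C^{p+1}m_p\lambda_2\le8C^{p+1}m_p\phi.$$

*Proof.* The minimum is negative exactly when $\theta>Q$. The first value of $\theta$ is at most $\lambda_2/2\le\phi\le Q$. So the algorithm stops with $h(B)<\theta\le2Q$, and Theorem 1 gives the stated bound. With no bands we have $m_0=n$, so $Q\le Cn\mathcal R(f)$. This bounds the number of rounds. ∎

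## 5 Extremal Networks

We test Theorem 1 on paths built by repeated subdivision. Their spectra can be read from a hierarchical basis, a standard tool for finite elements (Yserentant, 1986).

### 5.1 Subdivided Paths

Let $X_0\subseteq X_1\subseteq\dots\subseteq X_q$ be finite subsets of $[0,1]$ with $0,1\in X_0$, and put $X_{-1}=\emptyset$. Join consecutive points of $V=X_q$ by an edge whose weight is the reciprocal of their distance. Any positive centralities $c_x$ can be realized by a choice of delays. A uniform rescaling then makes the operator properly scaled, without changing $\phi/\lambda_2$ or any ratio of eigenvalues.

Identify functions on $V$ with their piecewise linear interpolations, so that $\mathcal E(f)=\int_0^1f'^2$. Let $\mathcal V_\ell$ consist of the functions that have breakpoints only in $X_\ell$ and vanish on $X_{\ell-1}$. Put
$$|f|_\ell^2=\sum_{x\in X_\ell\setminus X_{\ell-1}}c_xf(x)^2.$$
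*Block $\ell$* is the list of eigenvalues of $\mathcal E$ on $\mathcal V_\ell$ relative to $|\cdot|_\ell^2$. Let $\tilde\lambda_1\le\dots\le\tilde\lambda_n$ be the union of the blocks, and let $w_{\min}$ be the least edge weight.

**Lemma 7.** *Let $0<\epsilon<1/2$ and $\eta=\epsilon/(1-\epsilon)$. Suppose that $|f|_\ell\le\epsilon^{\ell-i}|f|_i$ whenever $i<\ell$ and $f\in\mathcal V_i$. Then*
$$\frac{\tilde\lambda_i}{(1+\eta)^2}\le\lambda_i\le\frac{\tilde\lambda_i}{(1-\eta)^2}\quad\text{for all }i,\qquad\frac\phi{\lambda_2}\ge\frac{2w_{\min}}{\mathrm{vol}(X_0)\,\tilde\lambda_2}\Big(\frac{1-\eta}{1+\eta}\Big)^2.$$

*Proof.* Every $f$ is uniquely a sum $\sum_if_i$ with $f_i\in\mathcal V_i$. This decomposition is orthogonal for $\mathcal E$: for $i<\ell$, on each interval of $X_{\ell-1}$ the derivative $f_i'$ is constant and $f_\ell'$ has integral zero.

Since $f_i$ vanishes on $X_\ell$ for $i>\ell$,
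$$\big||f|_\ell-|f_\ell|_\ell\big|\le\sum_{i<\ell}\epsilon^{\ell-i}|f_i|_i.$$
By Young's convolution inequality, $\|f\|$ lies between $1-\eta$ and $1+\eta$ times $(\sum_i|f_i|_i^2)^{1/2}$. The min–max principle gives the eigenvalue bounds.

Taking $f=1\in\mathcal V_0$ gives $\mathrm{vol}(V)\le(1+\eta)^2\mathrm{vol}(X_0)$. Every cut contains an edge, so $\phi\ge2w_{\min}/\mathrm{vol}(V)$. This proves the last bound. ∎

### 5.2 Prescribed Bands

**Theorem 3.** *Let $p\ge1$, let $r_1,\dots,r_p\ge1$ be real numbers, and let $k_0,\dots,k_p\ge0$ be integers. Define $m_p$ by (7), with $r_j$ in place of $\sqrt{b_j/a_j}$. There are a properly scaled generalized Laplacian and a system of bands with $\sqrt{b_j/a_j}=r_j$, such that gap $j$ contains at most $k_j$ eigenvalues and*
$$\phi\ge\frac{m_p\lambda_2}{10\cdot4^p}.$$
*Moreover, Theorem 1 is false for every constant $C<2$.*

*Proof.* Let $X_0$ divide $[0,1]$ into $N$ equal intervals, where $N=k_0$ if $k_0\ge1$ and $N=\lfloor r_1\rfloor$ otherwise. Give the two endpoints centrality $1/(2N)$ and the other points $1/N$. Then $\mathrm{vol}(X_0)=1$, and block 0 is
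$$4N^2\sin^2\frac{\pi i}{2N},\qquad0\le i\le N.$$
Its least nonzero member is at most $\pi^2$. If $N\ge2$, its nonzero members span a ratio less than $N^2$. Assign them to gap 0 if $k_0\ge1$, and to band 1 otherwise.

Go through the remaining bands and gaps in increasing order, letting $N$ denote the current number of intervals. Split every interval into $\nu$ equal parts, where $\nu=\lfloor r_j\rfloor$ for band $j$ and $\nu=1+\lfloor k_j/N\rfloor$ for gap $j$. Give the new points a common centrality. The new block has $N(\nu-1)$ members, proportional to $\sin^2(\pi i/2\nu)$ for $1\le i<\nu$. For a band, these span a ratio less than $r_j^2$. For a gap, there are at most $k_j$ of them.

Choose each new centrality small enough in terms of the earlier ones. Then Lemma 7 applies with $\epsilon$ as small as we wish, and the blocks occur in order and as far apart as we wish. The bands can therefore be placed as required.

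Band $j$ multiplies $N$ by at least $r_j/2$, and gap $j$ replaces $N$ by at least $(N+k_j)/2$. By induction, the final number of intervals satisfies $N\ge m_p/(2\cdot4^p)$. All final edge weights equal $N$, and $2/\pi^2>1/5$. So Lemma 7 gives $\phi/\lambda_2\ge N/5$ for small $\epsilon$.

For the last claim, start from one interval and use $\nu=2$ exactly $p-1$ times. Each block has just one distinct nonzero value. So $p$ bands with ratios arbitrarily close to 1 cover the nonzero spectrum, and $m_p$ is arbitrarily close to 1. But $\phi/\lambda_2\ge2^{p-1}/5$, and $p$ is arbitrary. ∎

### 5.3 Prescribed Octave Counts

Theorem 3 chooses where the bands lie. We now prescribe the positions as well. Call $[2^t\lambda_2,2^{t+1}\lambda_2)$ *octave $t$*. Let $\mathbf n=(n_t)_{t\ge0}$ be a finitely supported sequence of nonnegative integers with $n_0\ge1$. Let $\Phi(\mathbf n)$ be the supremum of $\phi/\lambda_2$ over all generalized Laplacians with at most $n_t$ eigenvalues in octave $t$, for every $t$. Define
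$$M_0=1,\qquad M_{t+1}=M_t+\min(M_t,n_t),\qquad M=\lim_tM_t.$$

**Theorem 4.** *For every such $\mathbf n$,*
$$\tfrac1{10}M^{1/14}\le\Phi(\mathbf n)\le C\,M^{32}.$$

*Proof.* Call octave $t$ full if $n_t\ge M_t$. If there are $p$ full octaves, then $2^p\le M$. The other octaves contain at most $M-1$ eigenvalues in total. Taking the closures of the full octaves as bands gives $m_p\le2^{p/2}M\le M^{3/2}$. Since $C^p\le2^{30p}\le M^{30}$, Theorem 1 gives the upper bound.

For the lower bound, note that the map $\chi_t(x)=x+\min(x,n_t)$ is increasing and satisfies $\chi_t(xy)\le y\chi_t(x)$ for $y\ge1$. Run the recursion separately on each residue class of $t$ modulo 14. By induction on $t$, the product of the 14 results is at least $M$. So some class $r\in\{0,\dots,13\}$ gives at least $M^{1/14}$. By the same inequality, omitting its first index loses at most a factor 2. Hence, with $t_\ell=r+14\ell$, the sequence
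$$N_0=1,\qquad N_\ell=N_{\ell-1}+\min(N_{\ell-1},n_{t_\ell})$$
reaches a final value $N\ge M^{1/14}/2$.

Let $X_0=\{0,1\}$ with both centralities equal to 2, so that block 0 is $\{0,1\}$. For $\ell\ge1$ put $\Lambda_\ell=2^{t_\ell+1/2}$. Form $X_\ell$ by bisecting the $N_\ell-N_{\ell-1}$ longest intervals of $X_{\ell-1}$. Give the midpoint of an interval of length $L$ the centrality $4/(L\Lambda_\ell)$. Its hat function has energy $4/L$, so every member of block $\ell$ equals $\Lambda_\ell$. At each stage the interval lengths differ by a factor of at most 2. So the lengths for $X_\ell$ lie in $[1/(2N_\ell),\,2/N_\ell]$.

Set $N_{-1}=\Lambda_0=1$. For $i<\ell$ and $f\in\mathcal V_i$ we have
$$|f|_\ell^2\le\frac{16N_{\ell-1}^2}{\Lambda_\ell}\int_0^1f^2,\qquad\int_0^1f^2\le\frac{\Lambda_i}{3N_{i-1}^2}\,|f|_i^2.$$
The first inequality holds because $f^2$ is convex on each interval bisected at stage $\ell$. The second holds for $i\ge1$ because a unit hat on an interval of length $L$ has squared integral $L/3$. For $i=0$ it follows from $\int_0^1f^2\le|f|_0^2/4$.

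Since $N_{\ell-1}\le2^{\ell-i}N_{i-1}$ and $\Lambda_\ell\ge2^{14(\ell-i)}\Lambda_i$, we get
$$|f|_\ell^2\le\tfrac{16}3\,2^{-12(\ell-i)}|f|_i^2\le25^{-2(\ell-i)}|f|_i^2.$$
Thus Lemma 7 applies with $\eta=1/24$. Each ratio $\lambda_i/\lambda_2$ with $i\ge2$ is within a factor $(25/23)^2<\sqrt2$ of $\tilde\lambda_i$. So octave 0 contains only $\lambda_2$, and the eigenvalues belonging to block $\ell\ge1$ lie in octave $t_\ell$. There are at most $n_{t_\ell}$ of them, as required.

Finally, $w_{\min}\ge N/2$, $\mathrm{vol}(X_0)=4$ and $\tilde\lambda_2=1$. Therefore
$$\frac\phi{\lambda_2}\ge\frac N4\Big(\frac{23}{25}\Big)^2\ge\frac N5\ge\frac{M^{1/14}}{10}.\qquad∎$$

In particular, a family of upper bounds on the octave counts forces $\phi=O(\lambda_2)$ if and only if $M$ is bounded on that family.

## 6 Conclusion

The square-root loss in the generalized Cheeger inequality accumulates only over time scales at which the process has many modes. Theorem 1 expresses this for arbitrary edge weights and delays, Theorem 2 makes it algorithmic, and Theorems 3 and 4 show how close it is to the truth.

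Several questions remain. The best constant $C$ lies between 2 and $10^9$. Our optimality results concern upper bounds on eigenvalue counts, and we do not claim that Theorem 1 is sharp for each individual spectrum. Our algorithm uses minimum cuts, and it would be useful to attain the same guarantee in nearly linear time.
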